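# On The Best Possible Robustness Estimator of a Neural Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—A neuromorphic chip loses neurons as it ages, and its designer would like to predict the damage from the synaptic weights, without data and without enumerating failures. This is difficult because a crash is not a small perturbation. On its way to the output, it is cancelled by synapses of opposite signs and flattened by saturating activations. Bounds that neglect either effect can be wrong by a factor that grows with the width.

We prove that one convex program captures both effects. Let $\Omega_K(S)$ be the smallest bound on the error caused by crashing a set $S$ that can be deduced from the weights and the activation slope $K$. Our estimator satisfies $\Omega_K(S)\le Erf^*_K(S)\le\lambda\,\Omega_{\lambda K}(S)$, where $\lambda$ is a universal constant. It is the same for every width, every depth and every continuous squashing function. The proof rests on a form of Grothendieck's inequality that survives saturation. For the usual activations, the average of the estimator over all crash sets can be approximated in polynomial time. We also show that some constant dilation of $K$ is necessary unless P = NP, and that no such guarantee is possible for the worst crash set under the Small Set Expansion hypothesis.

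## I. INTRODUCTION

When a neural network is built in hardware, each neuron is a device that can stop working. Before trusting such a network, one needs to know how far its output can move once some of these devices are gone. Testing does not settle the matter. There are about $2\times10^{40}$ ways to lose 50 neurons out of 150, and the data on which to test may be unavailable.

El Mhamdi, Guerraoui and Rouault [1], building on [2], proposed to read the answer off the weights. Their estimator $Erf$ multiplies, from layer to layer, the width, the size of the weights and the Lipschitz coefficient $K$. Their experiments also show what this product misses: with sigmoid activations, the measured error saturates while the formula keeps growing.

Later methods each remove part of the pessimism. A Taylor expansion predicts the error when crashes are rare and the network is close to a smooth continuous limit [3]. Interval propagation [4] accounts for saturation, but not for cancellation between synapses. Semidefinite bounds on the global Lipschitz constant [5], [6], [7] account for cancellation, but not for saturation. The closest published tightness results we know belong to this last family and concern one hidden layer. Wang, Prakriya and Jha [7] obtain a constant approximation ratio from Grothendieck's inequality, and a theorem of Tselishchev [8] gives a constant ratio for one diagonal layer between Euclidean spaces.

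This leaves the question behind [1] open. *Among all bounds on the effect of a crash that use only the weights and the activation function, one is the smallest. Can it be estimated efficiently in a deep, saturating network?*

In this paper we show that it can, up to a universal constant in the slope and in the error budget. Our estimator $Erf^*$ is always safe. Conversely, whenever it predicts an error $E$, some choice of biases produces an error of at least $E/\lambda$, or arbitrarily close to it, once the activations are made $\lambda$ times steeper. At fixed depth, this gives a constant-factor approximation without any change of slope.

Saturation is the main obstacle. If neurons were constrained only by their slope, the output error would be multilinear in their individual gains, and one could reason with expectations. Saturation rules this out. An incoming error that equals $M$ with probability $1/M$ has mean 1, but its mean drops to $1/M$ after one bounded neuron. We must therefore construct errors that are large with high probability at each neuron. We must also prevent the neurons at which this fails from multiplying with depth, although their failures can be arbitrarily correlated.

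Section II sets up the model. Section III defines the estimator and proves its tightness, first across one layer and then across any number of layers. Section IV treats the average crash and compares estimators. Section V shows which stronger guarantees are out of reach, and Section VI concludes.

## II. MODEL OF COMPUTATION

### A. Main Components

**Network:** We follow [1]. There are $N$ neurons in layers $1,\dots,L$, and layer 0 holds the input $\mathbf X$. The synapse from a node $i$ to a neuron $j$ of the next layer has weight $w_{ji}$. A sum involving $w_{ji}$ always runs over the layer that precedes $j$. The network computes

$$y_j=\varphi\Big(K\Big(\sum_i w_{ji}y_i+b_j\Big)\Big),\qquad F(\mathbf X)=\sum_{j\in\text{layer }L}a_jy_j. \tag{1}$$

**Activation:** The function $\varphi$ is continuous and nondecreasing, with limits 0 and 1 at $-\infty$ and $+\infty$. We call $K>0$ the *slope*. The modulus of $\varphi$,
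$$\omega(t)=\sup_s\big(\varphi(s+t)-\varphi(s)\big),\qquad t\ge0,$$
is nondecreasing, subadditive, positive for $t>0$, and tends to 0 with $t$.

**Definition 1.** *(Profile) A profile of $\varphi$ is a concave nondecreasing function $\psi:[0,\infty)\to[0,1]$ such that $\psi/2\le\omega\le\psi$.*

A profile always exists: take $\psi(t)=\min\{1,\inf_{s>0}\omega(s)(1+t/s)\}$. Subadditivity gives $\omega\le\psi$, and the choice $s=t$ gives $\psi\le2\omega$. Every profile vanishes at 0, so by concavity

$$\psi(tx)\ge t\psi(x)\ \ (0\le t\le1),\qquad \psi(x+x')\le\psi(x)+\psi(x'). \tag{2}$$

Two activations will be called *standard*: the sigmoid $1/(1+e^{-4s})$, for which $\omega=\tanh$, and the clipped rectifier $\min(1,\max(0,s))$. For both, $K$ is the Lipschitz coefficient and we use the profile $\psi(t)=\min(t,1)$.

### B. Evaluating Robustness

**Definition 2.** *(Crash error) Let $F_S$ be the output when the neurons of a set $S$ send 0 instead of their value. We set*
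$$\Omega_K(S)=\sup_{b,\mathbf X}|F(\mathbf X)-F_S(\mathbf X)|.$$

By definition, $\Omega_K(S)$ is the best guarantee available to an estimator that, like $Erf$, reads neither the biases nor the data. If every neuron also receives its own unrestricted external input, it is the actual worst-case error of one fixed network. Section V-C explains why we leave the biases out.

Write $e_j$ for the nominal value of neuron $j$ minus its value after the crash, with $e=0$ on layer 0. Let $u_j=\sum_iw_{ji}e_i$ be the error that $j$ receives. Then $F-F_S=\sum_ja_je_j$.

**Lemma 1.** *The errors satisfy $|e_j|\le1$ for $j\in S$, and $|e_j|\le\psi(K|u_j|)$ for $j\notin S$. Conversely, a vector $e$ is produced by some choice of biases if:*

- *for $j\in S$, we have $0<e_j<1$;*
- *for $j\notin S$, either $e_j=u_j=0$, or $e_j$ has the sign of $u_j$ and $0<|e_j|<\psi(K|u_j|)/2$.*

*Proof:* Let $s_j$ be the nominal argument of $\varphi$ at $j$. Then $e_j=\varphi(s_j)$ for $j\in S$, and $e_j=\varphi(s_j)-\varphi(s_j-Ku_j)$ otherwise. This gives the first claim.

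For the converse, fix any input and choose the biases layer by layer. The bias $b_j$ gives $s_j$ any desired value, which settles the case $j\in S$. If $j\notin S$ and $u_j\neq0$, the continuous function $s\mapsto\varphi(s)-\varphi(s-Ku_j)$ never has the sign opposite to $u_j$. It tends to 0 at infinity, and its absolute value has supremum $\omega(K|u_j|)\ge\psi(K|u_j|)/2$. It therefore takes the value $e_j$. ∎

## III. THEORETICAL ESTIMATOR

We obtain the estimator by allowing the errors of Lemma 1 to be vectors. From now on, $\|\cdot\|$ is a Hilbert space norm.

**Definition 3.** *(Estimator) A family of vectors $(z_j)$, equal to zero on layer 0, is feasible for $S$ if*

$$\|z_j\|\le1\ \ (j\in S),\qquad \|z_j\|\le\psi\Big(K\Big\|\sum_iw_{ji}z_i\Big\|\Big)\ \ (j\notin S). \tag{3}$$

*$Erf^*_K(S)$ is the supremum of $\|\sum_ja_jz_j\|$ over feasible families.*

For the standard activations, this is a semidefinite program. Let $G_l$ be the Gram matrix of layer $l$, with $G_0=0$, and let $W_l$ be the matrix of weights entering that layer. Then $Erf^*_K(S)^2$ is the maximum of $a^{\top}G_La$ subject to

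$$G_l\succeq0,\qquad (G_l)_{jj}\le1,\qquad (G_l)_{jj}\le K^2(W_lG_{l-1}W_l^{\top})_{jj}\ \text{ for }j\notin S. \tag{4}$$

To prove tightness, we must turn vectors back into numbers.

### A. Crossing a Single Layer

Suppose that neuron $i$ is meant to emit an error of size $\|z_i\|$, but has only received enough to emit a random fraction $R_i$ of it. The following theorem shows that the layer can still deliver to each receiver, with high probability, a constant share of the intended error.

**Theorem 1.** *Let $z_1,\dots,z_n$ be vectors. Let $R_1,\dots,R_n$ be random variables in $[0,1]$, with arbitrary dependence, such that $\mathbb P(R_i<t)\le\sqrt t$ for all $i$ and all $t>0$. Using fresh independent randomness, one can define real random variables $\xi_i$ with $|\xi_i|\le R_i\|z_i\|$ such that*

$$\mathbb P\Big(\Big|h+\sum_iw_i\xi_i\Big|<t\Big\|\sum_iw_iz_i\Big\|\Big)\le\sqrt{C_0t},\qquad C_0=1.1\times10^6, \tag{5}$$

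*for every $w\in\mathbb R^n$, every $t>0$ and every random variable $h$ on the original probability space.*

The proof uses two lemmas. The first treats the case $R_i=1$. Grothendieck's inequality provides bounded variables whose linear combinations are large in expectation, and we need these combinations to have a bounded density. We iterate the classical proof by truncation (see [9]). The lemma can be read as a quantitative form of Maurey's extension of Grothendieck's theorem to exponents below one [10].

**Lemma 2.** *For any vectors $v_1,\dots,v_n$, there are random variables $\xi_i$ with $|\xi_i|\le\|v_i\|$ such that, for all $w\in\mathbb R^n$, $h\in\mathbb R$ and $t>0$,*
$$\mathbb P\Big(|h+w\cdot\xi|<t\Big\|\sum_iw_iv_i\Big\|\Big)\le Bt,\qquad B=3360.$$
*The vector $\xi$ is a Borel function of the Gram matrix of the $v_i$ and of a random seed with a fixed law.*

*Proof:* Let $\Gamma_0$ be the Gram matrix, and put $d_{ki}=32^{-k}\|v_i\|$. We define positive semidefinite matrices $\Gamma_k$ with $(\Gamma_k)_{ii}\le d_{ki}^2$. Given $\Gamma_k$, let $g_k$ be a centered Gaussian vector with this covariance. Let $Y_k$ be obtained by clipping its $i$-th coordinate to $[-14d_{ki},14d_{ki}]$, and set
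$$\Gamma_{k+1}=\mathbb E\,(g_k-Y_k)(g_k-Y_k)^{\top}.$$
For $\tau>0$ we have $(|x|-\tau)_+\le x^2/(4\tau)$. The Gaussian fourth moment then gives
$$(\Gamma_{k+1})_{ii}\le\frac{3d_{ki}^2}{16\cdot14^2}\le\frac{d_{ki}^2}{32^2},$$
as required. Coordinates with $v_i=0$ vanish throughout.

For $k\ge0$ and $q\ge1$, let $Y_{k,q}$ be a copy of $Y_k$ and let $U_{k,q}$ be uniform on $[-1,1]$, all of them independent. Define
$$\xi=\frac1{28}\sum_{k\ge0}\sum_{q\ge1}16^k\,2^{-q}\,U_{k,q}Y_{k,q}.$$
Then $|\xi_i|\le\frac{14}{28}\sum_{k\ge0}2^{-k}\|v_i\|=\|v_i\|$. Writing each Gaussian vector as $\Gamma_k^{1/2}$ times a standard one gives the measurability claim.

Fix $w$ and put $\sigma_k=(w^{\top}\Gamma_kw)^{1/2}$. We may assume that $\sigma_0=\|\sum_iw_iv_i\|$ is positive. Since $\sigma_k\le32^{-k}\sum_i|w_i|\|v_i\|$, the sequence $16^k\sigma_k$ tends to 0. Choose $k$ at which it is largest. Then
$$16^k\sigma_k\ge\sigma_0,\qquad\sigma_{k+1}\le\sigma_k/16.$$
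The bound on the Gaussian density and Chebyshev's inequality give
$$\mathbb P\big(|w\cdot g_k|\le\sigma_k/4\big)<\tfrac15,\qquad\mathbb P\big(|w\cdot(g_k-Y_k)|\ge\sigma_k/5\big)\le\tfrac{25}{256}.$$
Hence $16^k|w\cdot Y_k|\ge\sigma_0/20$ with probability at least $2/3$.

Let $Q$ be the first index $q$ for which the copy $Y_{k,q}$ satisfies this inequality, so that $\mathbb P(Q=q)\le3^{1-q}$. On the event $Q=q$, condition on all the variables except $U_{k,q}$. Then $h+w\cdot\xi$ is uniform on an interval of half-length at least $2^{-q}\sigma_0/560$. Therefore
$$\mathbb P\big(|h+w\cdot\xi|<t\sigma_0\big)\le560\,t\sum_{q\ge1}2^q3^{1-q}=3360\,t.\qquad∎$$

The second lemma is the central step. Simply replacing $z_i$ by $R_iz_i$ can destroy the sum $\sum_iw_iz_i$, because that sum may depend on a delicate balance between its terms. We instead attach to $z_i$ a label that records the events on which neuron $i$ is weak. The labels are built with Krivine's tensor power device [11], applied to the Drury–Arveson kernel $1/(1-\langle x,y\rangle)$ [12].

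**Lemma 3.** *Under the hypotheses of Theorem 1, there are random vectors $V_i$, which are Borel functions of $R=(R_1,\dots,R_n)$, such that $\|V_i\|\le R_i\|z_i\|$ and*
$$\mathbb P\Big(\Big\|\sum_iw_iV_i\Big\|<t\Big\|\sum_iw_iz_i\Big\|\Big)\le9\sqrt t\qquad\text{for all }w\in\mathbb R^n,\ t>0.$$

*Proof:* Let $H$ be the real $L^2$ space of the law of $R$. For $x\in H$ with $\|x\|^2\le1/2$, put $\Psi(x)=\bigoplus_{q\ge0}x^{\otimes q}$. For two such vectors,

$$\langle\Psi(x),\Psi(y)\rangle=\frac1{1-\langle x,y\rangle},\qquad\|\Psi(x)\|^2\le2. \tag{6}$$

For $k\ge0$, let
$$\eta_k=2^{-k/2},\qquad E_{ik}=\{R_i<2^{-k}\},\qquad x_{ik}=\mathbf 1_{E_{ik}}/\sqrt{2\eta_k}.$$
We regard $x_{ik}$ as a fixed element of $H$. The hypothesis gives $\|x_{ik}\|^2\le1/2$. Define
$$V_i=\sqrt{\tfrac38}\ \bigoplus_{k\ge0}2^{-k}\,\mathbf 1[R_i\ge2^{-k}]\ z_i\otimes\Psi(x_{ik}).$$
Only the scalar indicators in this formula are random. By (6),
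$$\|V_i\|^2\le\tfrac34\|z_i\|^2\sum_{k:\,2^{-k}\le R_i}4^{-k}\le R_i^2\|z_i\|^2.$$

Fix $k$, and fix $w$ with $\sigma=\|\sum_iw_iz_i\|>0$. We claim that the event
$$D=\Big\{\Big\|\sum_iw_iV_i\Big\|<\tfrac{\sqrt3}4\,2^{-k}\sigma\Big\}$$
has probability less than $4\eta_k$.

Suppose not. The vector $y=\sqrt{2\eta_k}\,\mathbf 1_D/\mathbb P(D)$ of $H$ then satisfies
$$\|y\|^2=2\eta_k/\mathbb P(D)\le\tfrac12,\qquad\langle x_{ik},y\rangle=\mathbb P(E_{ik}\mid D).$$
Let $T$ be the linear map that keeps the $k$-th summand and sends $z\otimes\chi$ to $\langle\chi,\Psi(y)\rangle z$. By (6), its norm is at most $\sqrt2$, and
$$TV_i=\sqrt{\tfrac38}\,2^{-k}\,\frac{\mathbf 1[R_i\ge2^{-k}]}{1-\mathbb P(E_{ik}\mid D)}\,z_i.$$
For every $i$, the fraction has conditional expectation 1 given $D$. Consequently
$$\sqrt{\tfrac38}\,2^{-k}\sigma=\Big\|\mathbb E\Big[T\sum_iw_iV_i\ \Big|\ D\Big]\Big\|<\sqrt2\cdot\tfrac{\sqrt3}4\,2^{-k}\sigma.$$
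The two ends are equal, and this contradiction proves the claim.

If $t\le\sqrt3/4$, choose $k\ge0$ with $t\le\frac{\sqrt3}42^{-k}<2t$. The probability in the lemma is then less than $4\eta_k<4(8t/\sqrt3)^{1/2}<9\sqrt t$. For larger $t$, the bound exceeds 1. ∎

*Proof of Theorem 1:* Take the vectors $V_i$ of Lemma 3 and apply Lemma 2 to them with a fresh seed. Then $|\xi_i|\le\|V_i\|\le R_i\|z_i\|$.

Write $\sigma=\|\sum_iw_iz_i\|$, which we may assume positive, and $\rho=\|\sum_iw_iV_i\|$. Conditioning on the original space fixes $h$ and the $V_i$. By Lemma 2, the conditional probability of the event in (5) is at most $\min(1,Bt\sigma/\rho)$. Its expectation is
$$\int_0^1\mathbb P\big(\rho<Bt\sigma/p\big)\,dp\le\int_0^19\sqrt{Bt/p}\,dp=18\sqrt{Bt}.$$
Finally, $18^2B\le C_0$. ∎

### B. Crossing Any Number of Layers

The hypothesis and the conclusion of Theorem 1 have the same exponent $1/2$. A layer therefore degrades only the constant in the tail bound, and a constant increase of the slope restores it. This is why the losses do not accumulate.

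**Theorem 2.** *Let $\lambda=10^7$. For every network (1), every profile of its activation, every slope $K$ and every crash set $S$,*

$$\Omega_K(S)\ \le\ Erf^*_K(S)\ \le\ \lambda\,\Omega_{\lambda K}(S). \tag{7}$$

*Moreover, for every feasible family $(z_j)$ there is a random error vector $e$, each outcome of which is produced by some biases at slope $\lambda K$, such that*

$$\mathbb P\Big(\Big|\sum_{i\in\text{layer }l}w_ie_i\Big|<t\Big\|\sum_{i\in\text{layer }l}w_iz_i\Big\|\Big)\le\sqrt{\lambda t} \tag{8}$$

*for every layer $l$, every vector $w$ and every $t>0$.*

*Proof:* By Lemma 1, actual errors form a feasible family of one-dimensional vectors. This is the left inequality of (7).

Now fix a feasible family. We construct $e$ by induction on $l$, so that it satisfies (8) and the two conditions of Lemma 1 at slope $\lambda K$.

**Initiation.** On layer 0, both $e$ and $z$ vanish, so the event in (8) is empty.

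**Induction step.** Suppose that $e$ is constructed up to layer $l$. For $j$ in layer $l+1$, the incoming error $u_j=\sum_iw_{ji}e_i$ is already defined. Set
$$(r_j,\varsigma_j)=\begin{cases}(1,\,1)&\text{if }j\in S,\\ \big(\psi(\lambda K|u_j|),\ \operatorname{sign}u_j\big)&\text{if }j\notin S.\end{cases}$$
Let $R_j=\min(1,r_j/\|z_j\|)$, with $R_j=1$ when $z_j=0$.

We first check that $\mathbb P(R_j<t)\le\sqrt t$. Only the case $t\le1$, $j\notin S$, $z_j\ne0$ needs an argument. Put $\sigma_j=\|\sum_iw_{ji}z_i\|$. If $R_j<t$, then (3) and (2) give
$$\psi(\lambda K|u_j|)<t\|z_j\|\le t\,\psi(K\sigma_j)\le\psi(tK\sigma_j).$$
As $\psi$ is nondecreasing, this forces $|u_j|<(t/\lambda)\sigma_j$. By (8) for layer $l$, that event has probability at most $\sqrt t$.

Theorem 1 therefore applies to layer $l+1$. It gives variables $\xi_j$ with $|\xi_j|\le R_j\|z_j\|\le r_j$. Define

$$e_j=\frac{2\varsigma_jr_j+\xi_j}{8}. \tag{9}$$

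If $j\notin S$ and $u_j=0$, then $r_j=0$ and $e_j=0$. In all other cases, $r_j>0$ and $\varsigma_je_j\in[r_j/8,\,3r_j/8]$. The conditions of Lemma 1 thus hold.

For any $w$, we have $8\sum_jw_je_j=h+\sum_jw_j\xi_j$, where $h=2\sum_jw_j\varsigma_jr_j$ depends only on the earlier layers. By (5), the event in (8) for layer $l+1$ has probability at most $\sqrt{8C_0t}\le\sqrt{\lambda t}$. This completes the induction.

Apply (8) to the last layer, with $w=a$ and any $t<1/\lambda$. Some outcome satisfies $|\sum_ja_je_j|\ge t\|\sum_ja_jz_j\|$, and Lemma 1 provides biases that produce it. Letting $t$ tend to $1/\lambda$ and taking the supremum over feasible families gives the right inequality of (7). ∎

**Corollary 1.** *Without any change of slope, $\Omega_K(S)\le Erf^*_K(S)\le\lambda^L\,\Omega_K(S)$.*

*Proof:* Multiply layer $l$ of a feasible family by $\lambda^{1-l}$. By (2), the result is feasible at slope $K/\lambda$. Hence $Erf^*_K\le\lambda^{L-1}Erf^*_{K/\lambda}\le\lambda^L\Omega_K$. ∎

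The estimator remains safe when the neurons of $S$ are Byzantine and send arbitrary values in $[0,1]$, since their errors still satisfy (3). Theorem 2 thus also shows that, in the worst case over biases, Byzantine neurons are no more harmful than crashed ones, up to the factor $\lambda$ in the slope and in the error.

## IV. ESTIMATING THE AVERAGE CRASH

### A. Avoiding the Enumeration

Let $S$ be uniform among the sets of $f$ neurons, or among the sets with $f_l$ neurons in each layer $l$, where $\sum_lf_l=f$. These are the two distributions used in [1]. Averaging (7) gives

$$\mathbb E\,\Omega_K(S)\le\mathbb E\,Erf^*_K(S)\le\lambda\,\mathbb E\,\Omega_{\lambda K}(S). \tag{10}$$

Plain sampling of $S$ could miss the rare sets that dominate this average. We avoid this with the importance sampling of Karp, Luby and Madras [13].

**Theorem 3.** *Consider a standard activation, with rational weights and slope. For $0<\epsilon,\delta<1/2$, the quantity $\mathbb E\,Erf^*_K(S)$ can be computed within a factor $1\pm\epsilon$, with probability $1-\delta$, by solving $N+O(f\epsilon^{-2}\log(1/\delta))$ instances of (4). Each instance takes polynomial time.*

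*Proof:* Write $v(S)=Erf^*_K(S)$. Enlarging $S$ relaxes (3), so $v$ is monotone.

We show that $v(S\cup S')\le v(S)+v(S')$. Given a family $z$ feasible for $S\cup S'$, we choose $\alpha_j\in[0,1]$ layer by layer so that $(\alpha_jz_j)$ is feasible for $S$ and $((1-\alpha_j)z_j)$ is feasible for $S'$. Take $\alpha_j=1$ on $S$ and $\alpha_j=0$ on $S'\setminus S$. At any other neuron, (2) gives
$$\|z_j\|\le\psi\Big(K\Big\|\sum_iw_{ji}\alpha_iz_i\Big\|\Big)+\psi\Big(K\Big\|\sum_iw_{ji}(1-\alpha_i)z_i\Big\|\Big),$$
and we split $z_j$ in proportion to these two terms. The triangle inequality at the output proves subadditivity.

With $Q(S)=\sum_{i\in S}v(\{i\})$, it follows that $Q(S)/f\le v(S)\le Q(S)$. Compute the $N$ values $v(\{i\})$ and
$$Z=\mathbb E\,Q(S)=\sum_i\mathbb P(i\in S)\,v(\{i\}).$$
If $Z=0$, the answer is 0. Otherwise, draw $i$ with probability proportional to its term in this sum, and then draw $S$ conditioned on containing $i$. The resulting set has density $Q(S)/Z$ with respect to the original law. So $Zv(S)/Q(S)$ is an unbiased estimate of $\mathbb E\,v(S)$ with values in $[Z/f,Z]$. The Chernoff bound gives the stated number of samples.

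It remains to solve each instance to a relative accuracy that is a small multiple of $\epsilon$. Discard the neurons that cannot be reached from $S$ through nonzero weights, since their vectors vanish. On the remaining neurons, the feasible set of (4) is bounded. The point $G_l=\gamma^lI$ is strictly feasible when $\gamma=\frac12\min(1,K^2w_{\min}^2)$, where $w_{\min}$ is the smallest nonzero absolute weight. Its slack is at least $2^{-\mathrm{poly}}$ in the size of the instance. The same point shows that the optimum is at least $2^{-\mathrm{poly}}$, unless $a$ vanishes on the remaining neurons, in which case it is 0. The ellipsoid method [14] therefore reaches the required accuracy in polynomial time. ∎

### B. Comparison with Earlier Estimators

For the standard activations, the triangle inequality shows that $Erf^*$ never exceeds $Erf$ or the interval bound. It can be smaller than both of them, and than every bound based on slopes alone, on one and the same network.

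Take $K=1$, let $n$ be a power of two, and consider four layers:

1. one neuron, which crashes;
2. one neuron, with incoming weight $n$;
3. $n$ neurons, with incoming weights $1/n$;
4. $n$ neurons, whose incoming weights form the $\pm1$ Sylvester–Hadamard matrix.

The output is the average of the last layer. Here $Erf=n$, and interval propagation gives 1. A bound that knows only that slopes lie in $[0,1]$ is also at least 1, because it must allow an error $n$ in layer 2, then an error 1 at the first neuron of layer 3 alone, and then an error 1 throughout layer 4. In (3), however, the vectors of layer 3 have norm at most $1/n$. By orthogonality, the squared norms in layer 4 sum to at most 1, so $Erf^*\le n^{-1/2}$.

One cannot safely reduce $Erf$ by replacing maximal weights with mean weights, as the quantity $Erf_{av}$ of [1, Theorem 2] does. Take $K=1$ and two layers of $n$ clipped rectifiers. Let all weights vanish except along one path of unit weights from layer 1 to the output, and let the first neuron of this path have bias 1 and the second bias 0. One random crash in layer 1 causes an expected error of $1/n$, whereas $Erf_{av}=1/n^2$. That theorem therefore needs additional hypotheses on the weights. Inequality (10) needs none.

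## V. ANALYSIS

We now show that three natural strengthenings of our results are computationally hard. In this section, $\varphi$ is the clipped rectifier. The attainable errors are then exactly the following: $e_j\in[0,1]$ at a crashed neuron, and $e_j$ between 0 and $\operatorname{sign}(u_j)\min(1,K|u_j|)$ at any other.

### A. Cost of Efficiency

The constant $\lambda$ can surely be reduced, but the dilation of the slope cannot be brought arbitrarily close to 1.

**Proposition 1.** *Fix $q\ge1$. Given a network with $3q+1$ layers and one crashed neuron, it is NP-hard to distinguish the case $\Omega_1(S)=1$ from the case where $\Omega_K(S)\le0.98^q$ for all $K\le1.01$.*

*Proof:* By Håstad's $16/17$ hardness theorem [15], given a graph and a number $c$, it is NP-hard to distinguish a maximum cut of size at least $c$ from one of size at most $0.95c$.

From a neuron $p$, build a block of three layers. The first has one neuron per vertex, with weight 1 from $p$. The second has one neuron per ordered pair $(x,y)$ of adjacent vertices, with weight $+1$ from $x$ and $-1$ from $y$. The third is one neuron $p'$, with all incoming weights equal to $1/c$. Chain $q$ blocks, crash the initial neuron, and output the last one.

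Suppose there is a cut of size at least $c$, and that $e_p=1$ and $K=1$. Give error 1 to the vertices on one side of the cut and error 0 to the others. Let only the positive errors cross the second layer. Then $e_{p'}=1$ is attainable, so $\Omega_1(S)=1$.

In general, the vertex errors lie between 0 and $Ke_p$. The two neurons of an edge $\{x,y\}$ have errors of opposite signs, whose sum is at most $K|e_x-e_y|$ in absolute value. By convexity, $\sum_{\{x,y\}}|e_x-e_y|$ is at most $K|e_p|$ times the maximum cut. If that cut is at most $0.95c$ and $K\le1.01$, we get $|e_{p'}|\le0.95K^3|e_p|\le0.98|e_p|$. ∎

Hence, unless P = NP, no polynomial-time estimator lies between $\Omega_K$ and $M\,\Omega_{1.01K}$, whatever the constant $M$. The exponential dependence on $L$ in Corollary 1 is also unavoidable.

### B. Average Crash versus Worst Crash

Theorem 3 has no analogue for the most damaging set of $f$ neurons. The Small Set Expansion hypothesis [16] states that for every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices with normalized adjacency matrix $A$, and $f=\delta n$, distinguish between:

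- (Yes) some set $S$ of size $f$ has $\mathbf 1_S^{\top}A\mathbf 1_S\ge(1-\eta)f$;
- (No) every set $S$ of size $f$ has $\mathbf 1_S^{\top}A\mathbf 1_S\le\eta f$.

Our reduction is in the spirit of the one for sparse principal components in [17].

**Proposition 2.** *Under this hypothesis, for every constant $M\ge1$ it is NP-hard to compute a number between $\max_S\Omega_1(S)$ and $M\max_S\Omega_M(S)$. This holds for $L=2$, with $S$ ranging over the sets of $f$ neurons of the first layer.*

*Proof:* Let $\chi_1,\dots,\chi_m\in\{\pm1\}^n$ be a four-wise independent family of polynomial size [18]. The first layer has one neuron per vertex. Neuron $r$ of the second layer has weight vector $A\chi_r/n$ and output weight $n/(m\sqrt f)$.

The first-layer errors satisfy $0\le e\le\mathbf 1_S$. The second moment of $\langle\chi_r,Ae\rangle$ over $r$ gives
$$\Omega_K(S)\le K\|A\mathbf 1_S\|/\sqrt f.$$
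For a lower bound at $K=1$, take $e=\mathbf 1_S$ and pass only the positive errors, none of which exceeds 1. The variable $\langle\chi_r,A\mathbf 1_S\rangle$ is centered, and its fourth moment is at most $3\|A\mathbf 1_S\|^4$. Hölder's inequality then gives
$$\Omega_1(S)\ge\|A\mathbf 1_S\|/(2\sqrt{3f}).$$

In the Yes case, some $S$ has $\|A\mathbf 1_S\|\ge(1-\eta)\sqrt f$, so $\Omega_1(S)\ge1/4$ when $\eta\le0.1$.

In the No case, fix $S$ and put $\tau=\eta^{1/3}$. Let $U$ consist of $S$ and of the vertices at which $A\mathbf 1_S\ge\tau$, so that $|U|\le2f/\tau$. We may assume $f\ge2$. A random $f$-subset of $U$ contains any given pair with probability at least $\tau^2/8$, which yields $\mathbf 1_U^{\top}A\mathbf 1_U\le8\eta f/\tau^2$. The entries of $A\mathbf 1_S$ lie in $[0,1]$ and sum to $f$, so
$$\|A\mathbf 1_S\|^2\le\tau f+\mathbf 1_U^{\top}A\mathbf 1_U\le9\eta^{1/3}f.$$
Thus $M\,\Omega_M(S)\le3M^2\eta^{1/6}$, which is below $1/4$ for small enough $\eta$. ∎

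### C. Reading the Biases

If the biases are fixed and only the input varies, no finite approximation ratio is possible unless P = NP. This follows from the usual encoding of satisfiability (compare [19]).

Take $K=1$ and a formula with $m$ clauses. The first layer contains the literals $\varphi(2x_i-1)$ and $\varphi(1-2x_i)$, and a neuron with constant value 1. The second applies $\varphi$ to the sum of the literals of each clause, and copies the constant. The output is $\varphi(s-m)$, where $s$ is the sum of the second layer. Once the constant neuron crashes, the output is 0. Before the crash, it reaches 1 if the formula is satisfiable. Otherwise it is always 0, because opposite literals are never both positive.

## VI. CONCLUSION

The program of [1] was to assess robustness from the constants of a network alone. We have shown that this can be done optimally, up to one universal constant in the slope and in the error budget, for saturating networks of any size. The average crash is within reach of a polynomial-time computation, while the worst crash, under a standard hypothesis, is not.

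Three limitations remain. First, our value of $\lambda$ is far too large to be informative on small networks. It enters only the tightness guarantee, and the safety guarantee carries no constant. Second, (10) averages over crash sets the worst error of each damaged network. It bounds the expected error of [1], but we do not prove tightness when the biases must be chosen before the crash set is drawn. Third, our induction uses the fact that synapses join consecutive layers. We do not know whether a similar theorem holds with arbitrary skip connections.

## REFERENCES

[1] E. M. El Mhamdi, R. Guerraoui, and S. Rouault, "On the robustness of a neural network," arXiv:1707.08167, 2017.

[2] E. M. El Mhamdi and R. Guerraoui, "When neurons fail," arXiv:1706.08884, 2017.

[3] E. M. El Mhamdi, R. Guerraoui, A. Kucharavy, and S. Volodin, "The probabilistic fault tolerance of neural networks in the continuous limit," arXiv:1902.01686, 2019.

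[4] S. Gowal et al., "On the effectiveness of interval bound propagation for training verifiably robust models," arXiv:1810.12715, 2018.

[5] A. Raghunathan, J. Steinhardt, and P. Liang, "Certified defenses against adversarial examples," in *ICLR*, 2018.

[6] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," in *NeurIPS*, 2019.

[7] Z. Wang, G. Prakriya, and S. Jha, "A quantitative geometric approach to neural-network smoothness," in *NeurIPS*, 2022.

[8] A. Tselishchev, "Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps," arXiv:2508.02802, 2025.

[9] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[10] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

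[11] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[12] W. Arveson, "Subalgebras of $C^*$-algebras III: Multivariable operator theory," *Acta Math.*, vol. 181, 1998.

[13] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[16] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *STOC*, 2010.

[17] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the approximability of sparse PCA," in *COLT*, 2016.

[18] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

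[19] G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," in *CAV*, 2017.
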